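# Minimax Rates for Regularized Batch Reinforcement Learning When the Bellman Operator Loses Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Farahmand, Ghavamzadeh, Szepesvári and Mannor (2016) proved that regularized policy iteration has performance loss $O(n^{-1/(2+2\alpha)})$ over a function space with entropy exponent $\alpha<1$, provided that the Bellman operator preserves that space. We allow the operator to map into a larger space, with exponent $\beta\in[\alpha,1)$. Existing analyses then give $n^{-1/(2+2\beta)}$. We show that the minimax performance loss is $n^{-1/(2+2\alpha)}+n^{-(2-\beta)/4}$, up to a factor $\sqrt{\ln n}$ in the second term. If the larger space is a reproducing kernel Hilbert space, the minimax loss is exactly of order $n^{-1/(2+2\alpha)}+n^{-1/(2+\beta)}$. In Hölder spaces, the Bellman operator may destroy half of the derivatives without affecting the rate. Our estimator is the smoothest function that passes a family of leave-one-out tests of the Bellman equation, and its general form has no regularization coefficient. We also show that no polynomial gain over the existing rate is possible if $\beta\ge1$ or if the Bellman residuals are only known to lie in a non-convex set.

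**Keywords:** batch reinforcement learning, regularization, Bellman completeness, metric entropy, minimax rates

## 1. Introduction

We consider learning a near-optimal policy in a discounted Markov Decision Process (MDP) from $n$ off-policy transitions. When the state space is large, the action-value function is sought in a function space $\mathcal F$ whose complexity is controlled by a regularizer $J$.

A basic guarantee for this problem is Theorem 14 of Farahmand et al. (2016). It assumes that the balls of $J$ have metric entropy of order $u^{-2\alpha}$ at scale $u$, that $\mathcal F$ contains $Q^\pi$ for every greedy policy $\pi$, and that

$$J(T^\pi Q)\le L_R+\gamma L_PJ(Q)\qquad\text{for all }Q\in\mathcal F. \tag{1}$$

Under a concentrability condition, their algorithm REG-LSPI then has performance loss $O(n^{-1/(2+2\alpha)})$.

Condition (1) constrains the backup of every candidate function, including candidates that look nothing like $Q^*$. Suppose that one coordinate of the state has rough dynamics but affects neither the rewards nor the other coordinates. Then $Q^*$ ignores that coordinate and may be very smooth, while the backup of a candidate that depends on it is rough. Simply deleting the condition is not possible, because realizability and concentrability alone do not permit sample-efficient learning (Foster et al., 2022).

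The usual remedy is to estimate the backups in a second, larger class (Antos et al., 2008; Chen and Jiang, 2019; Uehara et al., 2021). If that class has entropy exponent $\beta>\alpha$, the guarantee falls to $n^{-1/(2+2\beta)}$, and the extra smoothness of $Q^*$ is wasted. This paper determines how much of that deterioration is necessary.

### 1.1 Contributions

On the algorithmic side, we introduce *Regularized Bellman Residual Testing* (REG-BRT, Section 3). It uses the second class only to test whether a candidate's Bellman residual is zero. Testing takes fewer samples than estimating the residual.

On the theoretical side, we find the minimax exponent of the performance loss (Theorems 5 and 7). For $\alpha\le\beta<1$ the loss is of order $n^{-\theta}$, with $\theta$ as follows. The first two rows hold up to logarithmic factors.

| Set known to contain the Bellman residuals | Minimax exponent $\theta$ |
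|---|---|
| Arbitrary | $\frac1{2+2\beta}$ (the upper bound is known) |
| Ball of a pseudo-norm | $\min\left\{\frac1{2+2\alpha},\frac{2-\beta}4\right\}$ |
| Ball of a reproducing kernel Hilbert space (RKHS) | $\min\left\{\frac1{2+2\alpha},\frac1{2+\beta}\right\}$ |

The last two exponents strictly exceed $1/(2+2\beta)$ whenever $\alpha<\beta<1$. The exponent of Farahmand et al. (2016) persists exactly up to $\beta=2\alpha/(1+\alpha)$ for general pseudo-norms, and up to $\beta=2\alpha$ for an RKHS.

Under their own assumptions, where $\beta=\alpha$, the exponent cannot be improved, but our bound is still sharper. Its leading term contains $J(Q^*)$ in place of $\sup_\pi J(Q^\pi)$, and it does not involve $L_R$, $L_P$ or the confidence level. The algorithm needs to know neither $\alpha$ nor $J(Q^*)$. Section 4.5 gives the detailed comparison.

## 2. Background and Notation

### 2.1 Markov Decision Processes and Data

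The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$, and a kernel $P(\cdot,\cdot|x,a)$ that gives the joint law of the reward and the next state. We write $P^\pi$ for the state-action transition operator of a policy $\pi$. The Bellman operators $T^\pi$ and $T^*$ have fixed points $Q^\pi$ and $Q^*$. Given a state-action distribution $\rho$, the *performance loss* of $\pi$ is $\|Q^*-Q^\pi\|_{1,\rho}$.

We treat evaluation and control together. The symbol $T$ denotes either $T^\pi$ for a fixed $\pi$ or $T^*$, and $Q^\circ$ is its fixed point. The data are $(Z_i,R_i,X_i')_{i=1}^n$, where $Z_i=(X_i,A_i)$. The empirical backup $\hat TQ\in\mathbb R^n$ has coordinates $R_i+\gamma Q(X_i',\pi(X_i'))$ in the first case and $R_i+\gamma\max_aQ(X_i',a)$ in the second.

### 2.2 Norms and Function Spaces

A function on $\mathcal X\times\mathcal A$ is identified with its vector of values at $Z_1,\dots,Z_n$ when convenient. We write $|x|$ for the Euclidean norm, $\langle x,y\rangle_n=x^\top y/n$, and $\|x\|_n^2=\langle x,x\rangle_n$. The $L_2(\nu)$-norm is $\|\cdot\|_\nu$. For a matrix, $\|S\|$ and $\|S\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. For $W\subset\mathbb R^n$ let

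$$\mathfrak R(W)=\mathbb E\sup_{w\in W}w^\top\zeta,\qquad \zeta\text{ uniform on }\{\pm1\}^n .$$

The covering number by closed sup-norm balls of radius $u$ is $\mathcal N_\infty(u,\cdot)$.

The learner has a class $\mathcal F$ of functions on $\mathcal X\times\mathcal A$ with a regularizer $J:\mathcal F\to[0,\infty)$. It also has a linear space $\mathcal G$ of such functions with a pseudo-norm $\tilde J$. Put

$$\mathcal F_R=\{Q\in\mathcal F:J(Q)\le R\},\qquad \mathcal G_R=\{g\in\mathcal G:\tilde J(g)\le R,\ \|g\|_\infty\le3\}.$$

The letter $c$ denotes constants that depend only on the exponents $\alpha,\beta$ and may change between occurrences. All selections of near-minimizers are assumed measurable.

## 3. Regularized Bellman Residual Testing

**Definition 1 (Test).** *A test is a pair $(S,W)$ that depends on the data only through $Z_1,\dots,Z_n$. Here $S$ is an $n\times n$ matrix with zero diagonal and $\|S\|\le2$, and $W\subset\mathbb R^n$ is nonempty, compact, convex and symmetric. Its statistic is*

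$$\hat L(Q)=\max_{w\in W}\big\langle S(Q-\hat TQ)+w,\ Q-\hat TQ\big\rangle_n .$$

Given a finite or countable list of tests $(S_j,W_j)_{j\ge1}$ and $\delta\in(0,1)$, set

$$t=\ln\frac8\delta,\qquad t_j=t+2\ln j,\qquad \tau_j=\frac{c_0}n\Big[\big(\|S_j\|_{\rm HS}+\mathfrak R(W_j)\big)\sqrt{t_j}+t_j\Big],$$

where $c_0$ is the universal constant of Lemma 8.

> **Algorithm 1: REG-BRT**
> 1. Say that $Q\in\mathcal F$ *passes* if $\hat L_j(Q)\le\tau_j$ for every $j$.
> 2. Among the functions that pass, choose $\hat Q$ minimizing $J$ to within $1/n$. If none passes, choose any $\hat Q\in\mathcal F$.
> 3. Return $\hat Q$ and its greedy policy $\hat\pi$.

Choosing the simplest function whose residuals look like noise is a familiar principle in regression (e.g., Davies and Kovac, 2001). Deleting the diagonal is the device behind jackknife instrumental variables (Angrist et al., 1999; Hansen and Kozbur, 2014) and the U-statistic kernel loss of Feng et al. (2019).

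### 3.1 Why Test the Residual?

Here is the informal reason for the gain. Regressing the temporal-difference errors on an $m$-dimensional space adds about $m/n$ to the estimated squared residual. The added amount depends on the candidate $Q$, so it distorts the minimization. It comes from the diagonal of the projection matrix. Without the diagonal, the noise is centered and has size $\sqrt m/n$.

For a Hilbert ball this observation suffices. A general convex ball may be poorly approximated by subspaces, and the set $W$ covers the part that the linear map $S$ misses.

### 3.2 Two Families of Tests

**The convex family.** For integers $i,l\ge1$, let $G_l\subset\mathbb R^n$ be the closure of the restriction of $\mathcal G_{2^l}$ to the sample. Among zero-diagonal matrices with $\|S\|\le2$ and $\|S\|_{\rm HS}\le2^i$, choose one that minimizes the convex function $\mathfrak R((I-S)G_l)$ to within $1$. Set $W=(I-S)G_l$. List these tests by increasing $i+l$, so that the index satisfies $j\le(i+l)^2$.

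**The kernel test.** Let $\mathcal G$ be an RKHS with norm $\tilde J$, kernel satisfying $\mathrm K(z,z)\le1$, and Gram matrix $\mathbf K$. For $\lambda\in[1/n,1]$ set

$$\Pi=\mathbf K(\mathbf K+n\lambda I)^{-1},\qquad S_{ik}=\frac{\Pi_{ik}}{1-\Pi_{ii}}\,\mathbb I_{\{i\ne k\}},\qquad W=\{0\}.$$

Thus $S$ performs leave-one-out kernel ridge regression.

## 4. Theoretical Analysis

We bound the Bellman error in Section 4.1, convert it to performance loss in Section 4.2, and state the main theorem in Section 4.3. Section 4.4 gives matching lower bounds. We use the following assumptions.

**Assumption H1 (Boundedness and Sampling).** The transitions are i.i.d., with $Z_i\sim\nu$ and $(R_i,X_i')\sim P(\cdot,\cdot|Z_i)$. Rewards and members of $\mathcal F$ are bounded by $1$ in absolute value.

The bound $1$ amounts to measuring values in units of $Q_{\max}$. The distribution $\nu$ is unknown and arbitrary.

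**Assumption H2 (Capacity).** There are $\alpha,\beta\in(0,1)$ such that, for all $u,R>0$,

$$\ln\mathcal N_\infty(u,\mathcal F_R)\le(R/u)^{2\alpha},\qquad \ln\mathcal N_\infty(u,\mathcal G_R)\le(R/u)^{2\beta}.$$

Multiplicative constants, including the factor $|\mathcal A|$, are absorbed by rescaling $J$ and $\tilde J$.

**Assumption H3 (Realizability).** $Q^\circ\in\mathcal F$. We write $B=J(Q^\circ)+1/n$.

For control, this concerns $Q^*$ alone.

**Assumption H4 (Regularity of Residuals).** There is $L<\infty$ such that $Q-TQ\in\mathcal G_L$ for all $Q\in\mathcal F_B$.

This replaces (1). Suppose that $\mathcal F$ consists of the functions bounded by $1$ in a linear space with pseudo-norm $J$, and that (1) holds for all greedy policies. Since $T^*Q=T^\pi Q$ when $\pi$ is greedy for $Q$, Assumption H4 holds with

$$\tilde J=J,\qquad\beta=\alpha,\qquad L=L_R+(1+\gamma L_P)B. \tag{2}$$

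### 4.1 Bellman Error

Define the bias of the $j$th test by

$$b_j=\sup_{Q\in\mathcal F_B}\ \min_{w\in W_j}\big\|(I-S_j)(Q-TQ)-w\big\|_n .$$

The next theorem shows that REG-BRT performs as well as the best test on its list.

**Theorem 2 (Oracle Inequality).** *Under H1–H3, for any list of tests, with probability at least $1-\delta$,*

$$\|\hat Q-T\hat Q\|_\nu^2\le c\left(\frac{B^{2\alpha}}n\right)^{\frac1{1+\alpha}}+c\,\inf_j\left\{b_j^2+\tau_j+\frac{B^\alpha\|S_j\|_{\rm HS}}n\right\}.$$

The proof is in Appendix A. A union bound over a net of $\mathcal F_B$ would multiply $\|S_j\|_{\rm HS}/n$ by a power of $n$. Chaining reduces that factor to $B^\alpha$, which is why the two exponents appear in separate terms of our rates.

**Proposition 3 (Quality of the Tests).** *Let H2 hold.*

*(a) Suppose that H4 holds and that $\Lambda:=1+B^{2\alpha}+L^{2\beta}\le n$. For every sample, the convex family contains a test with $j\le c\ln^2(en)$, $b_j=0$ and*

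$$\frac{\sqrt\Lambda\,\|S_j\|_{\rm HS}+\mathfrak R(W_j)}n\le c\left(\frac\Lambda n\right)^{1-\beta/2}\ln^\beta(en).$$

*(b) The kernel test satisfies Definition 1. It has $\|S\|_{\rm HS}^2\le c\lambda^{-\beta}$ and bias*

$$b^2\le4\sup_{Q\in\mathcal F_B}\ \inf_{g\in\mathcal G}\left\{\|Q-TQ-g\|_\infty^2+\lambda\tilde J(g)^2\right\}.$$

The proof is in Appendix B.

### 4.2 Error Propagation

Let $\kappa_m(\pi)=\|d(\rho(P^\pi)^m)/d\nu\|_\nu$, taken to be infinite if the density does not exist. For an optimal policy $\pi^*$, define

$$C_{\rho,\nu}=\frac{1-\gamma}2\sup_\pi\sum_{m\ge0}\gamma^m\big[\kappa_{m+1}(\pi)+\kappa_{m+1}(\pi^*)\big].$$

The following argument is standard (Munos, 2007; Xie and Jiang, 2020).

**Lemma 4.** *If $\pi$ is greedy for a bounded function $Q$, then $\|Q^*-Q^\pi\|_{1,\rho}\le\frac{2\gamma}{1-\gamma}C_{\rho,\nu}\|Q-T^*Q\|_\nu$.*

**Proof.** Let $e=Q-T^*Q$. From $T^\pi Q=T^*Q\ge T^{\pi^*}Q$ we get $(I-\gamma P^\pi)(Q-Q^\pi)=e$ and $(I-\gamma P^{\pi^*})(Q-Q^*)\ge e$. The inverse operators are positive, so

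$$0\le Q^*-Q^\pi\le\sum_{m\ge1}\gamma^m\big[(P^\pi)^m-(P^{\pi^*})^m\big]e .$$

Integrate against $\rho$ and apply the Cauchy–Schwarz inequality to each term. ∎

### 4.3 Performance Loss of REG-BRT

**Theorem 5 (Main Result).** *Let H1–H4 hold, and let $\Lambda=1+B^{2\alpha}+L^{2\beta}$. Run REG-BRT in one of the following two ways.*

*(a) Use the convex family, and set*

$$\mathcal E_n=\left(\frac\Lambda n\right)^{\frac{2-\beta}4}\sqrt{\ln(en)\ln(8/\delta)} .$$

*(b) If $\mathcal G$ is an RKHS as in Section 3.2, use the single kernel test with $\lambda=n^{-2/(2+\beta)}$, and set*

$$\mathcal E_n=n^{-\frac1{2+\beta}}\sqrt{L^2+B^\alpha+\ln(8/\delta)} .$$

*In either case, with probability at least $1-\delta$,*

$$\|\hat Q-T\hat Q\|_\nu\le c\left[B^{\frac\alpha{1+\alpha}}n^{-\frac1{2(1+\alpha)}}+\mathcal E_n\right]. \tag{3}$$

*For $T=T^*$, on the same event and for every $\rho$,*

$$\|Q^*-Q^{\hat\pi}\|_{1,\rho}\le\frac{c\,\gamma\,C_{\rho,\nu}}{1-\gamma}\left[B^{\frac\alpha{1+\alpha}}n^{-\frac1{2(1+\alpha)}}+\mathcal E_n\right]. \tag{4}$$

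**Proof.** (a) The Bellman error is at most $3$, so we may assume $\Lambda\le n$. Insert the test of Proposition 3(a) into Theorem 2. Since $B^\alpha\le\sqrt\Lambda$ and $1/n\le(\Lambda/n)^{1-\beta/2}$, the infimum is at most $c(\Lambda/n)^{1-\beta/2}\ln^\beta(en)\,t_j$. The bound on $j$ gives $t_j\le c\,t\ln^{1-\beta}(en)$, and (3) follows.

(b) Proposition 3(b) gives $b^2\le4\lambda L^2$ and $\|S\|_{\rm HS}/n\le c\lambda^{-\beta/2}/n=c\lambda$. Also $1/n\le\lambda$. Theorem 2 now gives (3).

Inequality (4) follows from Lemma 4. ∎

In case (a) the algorithm uses none of $\alpha,\beta,B,L$. Since (3) also holds for $T=T^\pi$, REG-BRT can serve as the evaluation step of approximate policy iteration. Inequality (3) then takes the place of Theorem 11 of Farahmand et al. (2016) in the proof of their Theorem 14.

The oracle inequality also covers backups that are too rough to lie in the RKHS used by the test.

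**Corollary 6 (Losing Half of the Derivatives).** *Let $\mathcal X=[0,1]^d$, and let $J$ be a suitable multiple of the Hölder norm of order $k>d/2$. Assume H1 and H3 for $T=T^*$, and $C_{\rho,\nu}<\infty$. Suppose that $T^*$ maps $\mathcal F_{J(Q^*)+1}$ into a Hölder ball of order $l\in(d/4,k]$. Use the kernel test of the Sobolev space of order $p=l+d/4$, with $\lambda=1/n$. At any fixed confidence level, the performance loss is*

$$O\big(n^{-k/(2k+d)}+n^{-2l/(4l+d)}\big).$$

*In particular, it is $O(n^{-k/(2k+d)})$ whenever $l\ge k/2$.*

**Proof.** The classical entropy exponents of these spaces are $\alpha=d/(2k)$ and $\beta=d/(2p)$, both less than $1$. For each action, extend $e=Q-T^*Q$ to a compactly supported Hölder function on $\mathbb R^d$. Convolution with a smooth kernel of order greater than $l$ and bandwidth $h$ gives $g$ with $\|e-g\|_\infty=O(h^l)$ and $\tilde J(g)=O(h^{l-p})$. For $h=n^{-1/(2p)}$, Proposition 3(b) yields $b^2=O(n^{-l/p})$ and $\|S\|_{\rm HS}/n=O(n^{d/(4p)-1})=O(n^{-l/p})$. Apply Theorem 2 and Lemma 4. ∎

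### 4.4 Lower Bounds

A policy can be good even when its value estimate is poor, so lower bounds on the Bellman error would not show that (4) is optimal. The next theorem bounds the performance loss itself.

**Theorem 7.** *Fix $\gamma,\alpha\in(0,1)$ and one row of the following table.*

| | Range of $\beta$ | Shape of $G$ | $\varepsilon_n$ |
|---|---|---|---|
| (i) | $\beta\ge\alpha$ | ellipsoid | $n^{-1/(2+2\alpha)}$ |
| (ii) | $0<\beta<1$ | ellipsoid | $n^{-1/(2+\beta)}$ |
| (iii) | $0<\beta<1$ | convex, symmetric | $n^{-(2-\beta)/4}$ |
| (iv) | $\beta\ge1$ | convex, symmetric | $(n\ln^2(en))^{-1/(2+2\beta)}$ |
| (v) | $\beta>0$ | unrestricted | $(n\ln^2(en))^{-1/(2+2\beta)}$ |

*For every $n$ there are a finite family of two-action MDPs on a common finite state space, distributions $\nu,\rho$, a pair $(\mathcal F,J)$, and a set $G$ of the stated shape with these properties.*

1. *H1 and the first inequality of H2 hold, $J\le c$ on $\mathcal F$, and $\ln\mathcal N_\infty(u,G)\le(c/u)^{2\beta}$ for all $u>0$.*
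2. *In every MDP of the family, $C_{\rho,\nu}\le7$. Moreover, $Q^\pi\in\mathcal F$ and $Q-T^\pi Q\in G$ for all policies $\pi$ and all $Q\in\mathcal F$.*
3. *Every learner, even one that knows the family, $\nu$ and $\rho$, suffers $\|Q^*-Q^{\hat\pi}\|_{1,\rho}\ge\gamma^4\varepsilon_n/16$ with probability at least $1/4$ in some MDP of the family.*

The proof is in Appendix C. In rows (i)–(iii), taking $\tilde J$ to be a constant multiple of the gauge of $G$ gives the second inequality of H2 and gives H4 with $L\le c$. For an ellipsoid this is an RKHS norm. Hence rows (i) and (iii) match Theorem 5(a) up to $\sqrt{\ln(en)}$, and rows (i) and (ii) match Theorem 5(b) in their dependence on $n$. Rows (iv) and (v) show that $\beta<1$ and convexity are both needed for a polynomial gain over $n^{-1/(2+2\beta)}$.

### 4.5 Comparison with Earlier Guarantees

After $K$ iterations, each with $n$ samples, Theorem 14 of Farahmand et al. (2016) bounds the performance loss by

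$$\frac{2\gamma}{(1-\gamma)^2}\Big[\bar C_K\,C_{\rm I}^{1/2}\,n^{-\frac1{2(1+\alpha)}}+\gamma^{K-1}R_{\max}\Big].$$

Here $C_{\rm I}$ is, up to constants, the supremum over greedy policies of

$$(1+\gamma^2L_P^2)\,J(Q^\pi)^{\frac{2\alpha}{1+\alpha}}\ln(K/\delta)+L_R^{\frac{2\alpha}{1+\alpha}}+L_R^2\,J(Q^\pi)^{-\frac2{1+\alpha}},$$

and, in their notation, $\bar C_K=\inf_r\big(C_{{\rm PI},\rho,\nu}(K;r)\sum_ka_k^{2r}\big)^{1/2}$. Keeping only the term $k=K-1$ in both sums, with $\pi'_{K-1}=\pi^*$, shows that $\bar C_K\ge(1-\gamma)C_{\rho,\nu}$. Our concentrability factor is therefore no larger than theirs.

Their hypotheses also imply H3 whenever their bound is finite. Exact policy iteration converges uniformly to $Q^*$, so $J(Q^*)\le\sup_\pi J(Q^\pi)$ if $J$ is lower semicontinuous under uniform convergence. Otherwise one replaces $J$ by its lower semicontinuous envelope, which preserves the entropy bound and (1) for $T^*$. By (2), Theorem 5(a) thus applies in their setting. There $\mathcal E_n$ is of lower order, because $(2-\alpha)(1+\alpha)>2$. In particular, REG-BRT achieves the dependence on $J(Q^*)$ that they raised as a question for REG-LSPI.

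Later analyses of minimax Bellman error methods charge the second class at its estimation rate (Chen and Jiang, 2019; Xie and Jiang, 2020; Duan et al., 2021; Uehara et al., 2021). For example, the finite-class bounds applied to $u$-nets give squared Bellman error $O(u^2+u^{-2\beta}/n)$ for $\beta\ge\alpha$. This is the upper bound in the first row of the table in Section 1.1. In the related instrumental variable problem, Bibaut et al. (2024) use a jackknife for discrete instruments, and Ghassami et al. (2025) debias the projected error with bounds that depend on the error of an estimated operator.

Other work avoids completeness by assuming something else. Examples are transition densities bounded relative to the data (Xie and Jiang, 2021), density and sieve conditions (Chen and Qi, 2022), coercivity or estimated occupancy ratios (van der Laan et al., 2026), and a learnable transition model (Chen et al., 2026). Theorem 5 needs none of these.

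Both new exponents have counterparts in signal detection. The exponent $1/(2+\beta)$ is Ingster's for ellipsoids (Ingster and Suslina, 2003), and $(2-\beta)/4$ is that of Lepski and Spokoiny (1999) for Besov bodies with $p=1$. Jia and Polyanskiy (2025) compare testing and estimation over orthosymmetric sets. Our results show that these exponents govern the loss of a learned policy.

## 5. Conclusion and Future Work

The Bellman operator need not preserve the smoothness of the value class for the regression rate to be attainable. We determined how much smoothness it may lose, and the minimax exponent beyond that point.

Our results are statistical, and we do not claim an efficient implementation of Algorithm 1, whose constraints are non-convex. Logarithmic gaps remain outside the Hilbert case, and we have not optimized the dependence on the horizon or on $L$. The lower bounds use function spaces constructed for each $n$. They establish optimality under H1–H4, but leave open whether the second term of Corollary 6 is necessary for Hölder spaces specifically.

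## Proofs and Auxiliary Results

Appendix A proves Theorem 2, Appendix B proves Proposition 3, and Appendix C proves Theorem 7 using the covering estimates of Appendix D. Besides the inequalities of Hoeffding and Bernstein, we use three standard facts. Their constants are universal.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). Let $x$ have independent centered coordinates bounded by $10$, and let $S$ have zero diagonal and $\|S\|\le2$. Then $|x^\top Sx|\le c(\|S\|_{\rm HS}\sqrt s+s)$ with probability at least $1-2e^{-s}$.
- **Kahane.** For a seminorm $N$ on $\mathbb R^n$ and $p\ge1$, $(\mathbb EN(\zeta)^p)^{1/p}\le c\sqrt p\,\mathbb EN(\zeta)$.
- **Dudley.** For $G\subset[-3,3]^m$, $\mathfrak R(G)\le c\sqrt m\int_0^3\sqrt{\ln\mathcal N_\infty(u,G)}\,du$.

## Appendix A. Proof of Theorem 2 (Oracle Inequality)

Write $e_Q=Q-TQ$ and $\xi_Q=\hat TQ-TQ$, so that $Q-\hat TQ=e_Q-\xi_Q$. Given $Z_{1:n}$, the coordinates of $\xi_Q$ are independent and centered. With $d=\|Q-Q'\|_\infty$,

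$$\|e_Q\|_\infty\le3,\qquad\|\xi_Q\|_\infty\le4,\qquad\|e_Q-e_{Q'}\|_\infty\le2d,\qquad\|\xi_Q-\xi_{Q'}\|_\infty\le2d. \tag{5}$$

**Lemma 8 (The Fixed Point Passes).** *For a large enough universal constant $c_0$, the function $Q^\circ$ passes with probability at least $1-5e^{-t}$.*

**Proof.** Condition on $Z_{1:n}$ and let $\xi=\xi_{Q^\circ}$. Since $e_{Q^\circ}=0$, we have $n\hat L_j(Q^\circ)=\xi^\top S_j\xi+N_j(\xi)$, where $N_j(x)=\max_{w\in W_j}w^\top x$ is a seminorm. Hanson–Wright with $s=t_j$ controls the first term.

A centered variable in $[-4,4]$ is dominated in convex order by $4\zeta_i$. Hence $\mathbb EN_j(\xi)^p\le4^p\,\mathbb EN_j(\zeta)^p$. Kahane's and Markov's inequalities with $p=t_j$ give $N_j(\xi)\le c\sqrt{t_j}\,\mathfrak R(W_j)$, except with probability $e^{-t_j}$. Finally, $3\sum_je^{-t_j}\le5e^{-t}$. ∎

On this event $\hat Q$ passes and lies in $\mathcal F_B$. Put

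$$r=(B^{2\alpha}/n)^{1/(2+2\alpha)},\qquad\bar r^2=r^2+t/n .$$

We may assume $r\le1$, since otherwise the theorem follows from (5).

Fix a test $(S,W)$ with bias $b$. Let $w_Q$ be the Euclidean projection of $(I-S)e_Q$ onto $W$, and define

$$a_Q=(I-S)e_Q-w_Q,\qquad v_Q=(I+S^\top)e_Q-a_Q .$$

These vectors depend on the data only through $Z_{1:n}$. The map that subtracts the projection onto $W$ is 1-Lipschitz and fixes $0$. For $Q,Q'\in\mathcal F_B$ it follows that

$$\|a_Q\|_n\le b,\qquad\|v_Q\|_n\le6\|e_Q\|_n\le18,\qquad\|v_Q-v_{Q'}\|_n\le12d. \tag{6}$$

Taking $w=w_Q$ in Definition 1 gives

$$\hat L(Q)\ge\langle e_Q-a_Q-S\xi_Q,\ e_Q-\xi_Q\rangle_n\ge\|e_Q\|_n^2-b\|e_Q\|_n-X_Q+Y_Q, \tag{7}$$

where $X_Q=\langle v_Q,\xi_Q\rangle_n$ and $Y_Q=\langle S\xi_Q,\xi_Q\rangle_n$. Both processes are indexed by $\mathcal F_B$ alone.

**Lemma 9 (Uniform Deviations).** *Given $Z_{1:n}$, with probability at least $1-e^{-t}$, every $Q\in\mathcal F_B$ satisfies*

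$$|X_Q|\le c\,\bar r\,(\|e_Q\|_n+\bar r),\qquad|Y_Q|\le c\,\bar r^2+c\,(B^\alpha+\sqrt t)\frac{\|S\|_{\rm HS}}n .$$

**Proof.** *Increments.* The difference $X_Q-X_{Q'}$ is an average of independent centered variables. The $i$th is bounded by $4|v_{Q,i}-v_{Q',i}|+2d|v_{Q',i}|$, and by (6) these bounds have root mean square at most $84d$. Hoeffding's inequality gives

$$|X_Q-X_{Q'}|\le cd\sqrt{s/n}\quad\text{with probability at least }1-2e^{-s}. \tag{8}$$

For $d>0$, let $x=(\xi_Q-\xi_{Q'})/d$ and $y=\xi_Q+\xi_{Q'}$. Then

$$n(Y_Q-Y_{Q'})=\tfrac d4\big[(x+y)^\top S(x+y)-(x-y)^\top S(x-y)\big].$$

Each of $x\pm y$ has independent centered coordinates bounded by $10$. Therefore

$$|Y_Q-Y_{Q'}|\le\frac{cd}n\big(\|S\|_{\rm HS}\sqrt s+s\big)\quad\text{with probability at least }1-4e^{-s}. \tag{9}$$

On the same event $|Y_Q-Y_{Q'}|\le cd\sqrt{s/n}$. For $s\le n$ this follows from $\|S\|_{\rm HS}\le2\sqrt n$. For $s>n$ it follows from the deterministic bound $|Y_Q-Y_{Q'}|\le32d$.

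*Nets.* Let $u_k=2^{-k}r$, and let $k_0\le0$ satisfy $1\le u_{k_0}<2$. For $k\ge k_0$ choose a $2u_k$-net $\mathcal M_k\subset\mathcal F_B$ with

$$\ln|\mathcal M_k|\le H_k:=(B/u_k)^{2\alpha}=4^{\alpha k}nr^2,$$

taking $\mathcal M_{k_0}$ to be a single point. Let $Q_k$ be a nearest point to $Q$ in $\mathcal M_k$. There are at most $e^{2H_k}$ links $(Q_{k-1},Q_k)$, each of length at most $6u_k$.

Apply (8) and (9) to these links with $s_k=2H_k+t+p_k$, where $p_k=k-k_0+3$ for $k_0<k\le0$ and $p_k=k+3$ for $k\ge1$. Apply Hoeffding's inequality to $X$ on $\mathcal M_0$ with $s=H_0+t+3$. Apply Hanson–Wright to $Y$ on $\mathcal M_{k_0}$ with $s=t+3$. The total failure probability is at most

$$e^{-t-3}\left(\frac{12}{e-1}+4\right)\le e^{-t}.$$

*Fine scales.* Both processes are continuous in the sup-norm. Since $\alpha<1$,

$$|X_Q-X_{Q_0}|+|Y_Q-Y_{Q_0}|\le c\sum_{k\ge1}2^{-k}r\left(2^{\alpha k}r+\sqrt{\frac{t+k+3}n}\right)\le c\,\bar r^2 .$$

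Also $|X_{Q_0}|\le c\,\bar r\,\|v_{Q_0}\|_n\le c\,\bar r\,(\|e_Q\|_n+r)$. This proves the first claim.

*Coarse scales.* For $k_0<k\le0$ we have $u_k\le2^{1-(k-k_0)}$, $H_k\le nr^2$ and $u_k\sqrt{H_k}=B^\alpha u_k^{1-\alpha}$. Summing over these $k$ gives

$$\sum_ku_k\sqrt{s_k}\le c(B^\alpha+\sqrt t),\qquad\sum_ku_ks_k\le c\,n\bar r^2 .$$

Together with (9) and the bound on $\mathcal M_{k_0}$, this controls $|Y_{Q_0}|$ and proves the second claim. ∎

**Proof of Theorem 2.** Choose an index $j$ that attains the infimum within a factor $2$. It depends only on $Z_{1:n}$, so Lemma 9 applies to this test. Combine that lemma with (7) and $\hat L_j(\hat Q)\le\tau_j$. Solving the resulting quadratic inequality, and absorbing $t/n$ and $\sqrt t\,\|S_j\|_{\rm HS}/n$ into $\tau_j$, gives

$$\|e_{\hat Q}\|_n^2\le c\big(r^2+b_j^2+\tau_j+B^\alpha\|S_j\|_{\rm HS}/n\big).$$

It remains to pass to the population norm. For fixed $Q$, the variable $e_Q(Z)^2$ lies in $[0,9]$ and has variance at most $9\|e_Q\|_\nu^2$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, we have $\|e_Q\|_\nu^2\le2\|e_Q\|_n^2+c\bar r^2$ on $\mathcal M_0$. By (5), $\|e_Q\|_\nu^2\le c(\|e_Q\|_n^2+\bar r^2)$ on all of $\mathcal F_B$. The total failure probability is at most $7e^{-t}\le\delta$. ∎

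## Appendix B. Proof of Proposition 3 (Construction of Tests)

Both parts start from a symmetric matrix $0\preceq\Pi\preceq I$. Let $I_0=\{i:\Pi_{ii}>1/2\}$. Let $D$ be diagonal, with $D_{ii}=(1-\Pi_{ii})^{-1}$ for $i\notin I_0$ and $D_{ii}=0$ for $i\in I_0$. Set $S=D(\Pi-\operatorname{diag}\Pi)$.

Both $\Pi$ and its diagonal lie between $0$ and $I$, so their difference has norm at most $1$. Thus $S$ has zero diagonal, and

$$\|S\|\le2,\qquad\|S\|_{\rm HS}\le2\|\Pi\|_{\rm HS},\qquad I-S=D(I-\Pi)+P_{I_0}, \tag{10}$$

where $P_{I_0}$ is the coordinate projection onto $I_0$.

The next lemma is a Rademacher version of a known estimate on finite-rank approximation of Gaussian processes (Pisier, 1989, Chapter 9; Li and Linde, 1999). The polynomial device in its proof comes from the proof of Pisier's K-convexity bound.

**Lemma 10.** *Let $G\subset[-3,3]^n$ be compact, convex and symmetric, with $\ln\mathcal N_\infty(u,G)\le\Lambda u^{-2\beta}$ for all $u>0$, where $\Lambda\ge1$ and $0<\beta<1$. For every integer $m\ge1$ there is a symmetric $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le m$ and*

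$$\mathfrak R((I-\Pi)G)\le c\ln(en)\sqrt{nm}\,(\Lambda/m)^{1/(2\beta)} .$$

**Proof.** If $m\ge n$, take $\Pi=I$. Otherwise write

$$\mathfrak R((I-\Pi)G)=\max_{g:\{\pm1\}^n\to G}\operatorname{tr}\big((I-\Pi)M\big),\qquad M=\mathbb E[g(\zeta)\zeta^\top].$$

The trace is affine in each of $\Pi$ and $g$, and both range over finite-dimensional compact convex sets. By the minimax theorem we may choose $\Pi$ after $g$.

Let $M=\sum_k\sigma_kx_ky_k^\top$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. If $\Pi$ projects onto the span of $x_1,\dots,x_m$, the trace is at most $\sum_{k>m}\sigma_k$. Since $\beta<1$, it suffices to prove

$$\sigma_k\le c\ln(en)\sqrt{n/k}\,(\Lambda/k)^{1/(2\beta)}. \tag{11}$$

*Step 1: $M\zeta$ is close to a multiple of $G$.* Decompose $g=\sum_dg_d$ by Walsh degree, so that $g_1(\zeta)=M\zeta$. For $|s|\le1$,

$$\sum_ds^dg_d(\zeta)=\mathbb E_{\zeta'}\Big[g(\zeta')\prod_i(1+s\zeta_i\zeta_i')\Big]\in G,$$

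because the weights are nonnegative and have mean one.

Let $N=\lceil\log_2(2n)/(2\beta)\rceil$. Bernstein's polynomial inequality gives $|p'(0)|\le2N\max_{[-1/2,1/2]}|p|$ for every polynomial $p$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2N$, with $\int p\,d\mu=p'(0)$ for all such $p$.

The function $\tilde g=\sum_d(\int s^d\,d\mu)\,g_d$ takes values in $2NG$. It differs from $g_1$ only in degrees above $N$, where the multipliers are at most $N2^{-N}$ in absolute value. By orthogonality,

$$\big(\mathbb E|\tilde g(\zeta)-M\zeta|^2\big)^{1/2}\le3\sqrt n\,N2^{-N}.$$

*Step 2: entropy limits the singular values.* Fix $k\le n$ with $\sigma_k>0$, and let $u=(4\Lambda/k)^{1/(2\beta)}\ge2^{-N}$. The set $G$ has a $u$-cover of size at most $e^{k/4}$. Rounding $\tilde g/(2N)$ to this cover and multiplying by $2N$ produces a random vector $f$, with at most $e^{k/4}$ values, such that $\mathbb E|M\zeta-f|^2\le25N^2u^2n$.

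Let $U=\sum_{i\le k}\sigma_i^{-1}y_ix_i^\top$ and $z=Uf$. Then $\|U\|=1/\sigma_k$, and $UM$ is an orthogonal projection of rank $k$ whose range contains $z$. Hence

$$\mathbb E\big[2z^\top\zeta-|z|^2\big]=k-\mathbb E|UM\zeta-z|^2\ge k-25N^2u^2n/\sigma_k^2 .$$

For each fixed vector $z_0$ we have $\mathbb E\exp(z_0^\top\zeta-|z_0|^2/2)\le1$. Summing over the values of $z$ and using Jensen's inequality bounds the left side by $k/2$. Thus $\sigma_k^2\le50N^2u^2n/k$, which gives (11). ∎

**Proof of Proposition 3(a).** Let $l\ge1$ be smallest with $2^l\ge L$. By H4, every test built from $G_l$ has zero bias. By H2, Lemma 10 applies to $G_l$ with $4\Lambda$ in place of $\Lambda$. Take

$$m=\big\lceil\Lambda\,(n\ln^2(en)/\Lambda)^\beta\big\rceil .$$

The lemma gives $\Pi$ with $\mathfrak R((I-\Pi)G_l)\le c\sqrt{m\Lambda}$. Since $\operatorname{tr}\Pi\le m$, we have $\|\Pi\|_{\rm HS}^2\le m$ and $|I_0|\le2m$. By (10), the contraction principle and Dudley's bound,

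$$\mathfrak R((I-S)G_l)\le2\,\mathfrak R((I-\Pi)G_l)+\mathfrak R(P_{I_0}G_l)\le c\sqrt{m\Lambda}.$$

Let $i$ be smallest with $2^i\ge2\sqrt m$. This $S$ is feasible in the definition of the test $(i,l)$. That test therefore has $\|S_j\|_{\rm HS}\le4\sqrt m$ and $\mathfrak R(W_j)\le c\sqrt{m\Lambda}$. Finally,

$$\sqrt{m\Lambda}/n\le\sqrt2\,(\Lambda/n)^{1-\beta/2}\ln^\beta(en),$$

and $\Lambda\le n$ implies $i+l\le c\ln(en)$. ∎

**Proof of Proposition 3(b).** Concavity of $x\mapsto x/(x+n\lambda)$ gives $\Pi_{ii}\le\mathbf K_{ii}/(\mathbf K_{ii}+n\lambda)\le1/2$. So $I_0$ is empty and (10) applies to the kernel test. Since $\Pi e$ is the ridge regression fit to $e$,

$$\|(I-S)e\|_n^2\le4\|(I-\Pi)e\|_n^2\le4\inf_g\{\|e-g\|_n^2+\lambda\tilde J(g)^2\}.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf K/n$. The restriction of $\mathcal G_1$ to the sample contains a $k$-dimensional $\|\cdot\|_n$-ball of radius $\sqrt{\mu_k}$. Covering this ball at half its radius takes at least $2^k$ points. By H2, $\mu_k\le ck^{-1/\beta}$. Therefore $\|\Pi\|_{\rm HS}^2\le\sum_k\min\{1,\mu_k/\lambda\}^2\le c\lambda^{-\beta}$. ∎

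## Appendix C. Proof of Theorem 7 (Lower Bounds)

Let $\mathcal A=\{\pm1\}$ and $\eta=\varepsilon_n/8$. In both constructions below, $\rho$ is concentrated on a state $x_0$, the state $\bot$ is absorbing, unspecified rewards are zero, and $\nu$ chooses actions uniformly.

### C.1 Rows (ii)–(v)

The use of unreachable states that the data cannot distinguish from reachable ones is due to Foster et al. (2022). Here we must also arrange that all Bellman residuals lie in a set of small entropy, and that a single transition carries only $O(\eta^2)$ information about the hidden structure.

**Sign patterns.** In row (ii), let $h=1$ and $k=\lceil(n\varepsilon_n^2)^2\rceil$. In rows (iii)–(v), let $k=h$ be the smallest of $1,2,4,\dots$ that is at least $n\varepsilon_n^2$. In all cases

$$h\le k,\qquad n\varepsilon_n^2\le\sqrt{kh}. \tag{12}$$

Let $\chi_1,\dots,\chi_h$ be distinct non-constant rows of the Sylvester–Hadamard matrix of order $2h$. They are orthogonal, and each sums to zero. The set of *cells* is $\mathcal C=[k]\times[2h]$. Let $\Sigma\subset\{\pm1\}^{\mathcal C}$ consist of the concatenations of $k$ vectors from $\{\pm\chi_1,\dots,\pm\chi_h\}$.

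**The MDPs.** Let $N=15n^2$ and $\mathcal U=\mathcal C\times[N]\times\{\pm1\}$, and let $\mathcal Y$ be a disjoint set of the same size. The states are $x_0,x_1,\bot,z_+,z_-$ and the elements of $\mathcal Y\cup\mathcal U$.

An MDP is indexed by a sign $\sigma$, a pattern $s\in\Sigma$, bits $\omega\in\{\pm1\}^{\mathcal C\times[N]}$, and a bijection $\phi:\mathcal Y\to\mathcal U$. Call $(v,i,o)\in\mathcal U$ *safe* if $s_v=1$ and $o=\omega_{v,i}$. Exactly a quarter of $\mathcal U$ is safe. Actions matter only at $x_1$.

- The state $x_0$ leads to $x_1$.
- At $x_1$, action $-1$ leads to $\bot$. Action $+1$ leads to a uniformly random $y\in\mathcal Y$ with $\phi(y)$ safe.
- A state $y\in\mathcal Y$ leads to $\phi(y)$.
- The state $z_\pm$ pays $\pm\sigma$ and leads to $\bot$.
- A state of $\mathcal U$ with $s_v=1$ pays $R\in\{\pm1\}$ with mean $\gamma\sigma\eta$. If it is safe, it leads to $\bot$. Otherwise it leads to $z_+$ or $z_-$ with equal probability, independently of $R$.

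For the remaining states, define laws of $(R,X')$ on $\{\pm1\}\times\{\bot,z_+,z_-\}$ by

$$p_0=\tfrac12\Big(\tfrac12,\ \tfrac14+\tfrac\eta2,\ \tfrac14-\tfrac\eta2\Big),\qquad p_{\sigma,+}=\frac{1+\gamma\sigma\eta R}2\Big(\tfrac12,\tfrac14,\tfrac14\Big),\qquad p_{\sigma,-}=2p_0-p_{\sigma,+},$$

where each triple is indexed by $X'$. We have $p_{\sigma,\pm}=p_0(1\pm\psi_\sigma)$ with $|\psi_\sigma|\le3\eta/(1-2\eta)\le4\eta$, so these are probability laws. Note that $p_{\sigma,+}$ is the average of the safe and unsafe laws above.

- A state of $\mathcal U$ with $s_v=-1$ draws $(R,X')$ from $p_{\sigma,-}$. Its mean reward is $-\gamma\sigma\eta$, and its next-state law is $(\frac12,\frac14+\eta,\frac14-\eta)$.

**Concentrability.** Let $\nu$ give mass $1/5$ to each of $\{x_0\},\{x_1\},\{\bot\},\mathcal Y,\mathcal U$, uniformly within each. Trajectories from $x_0$ enter $\mathcal U$ only at safe states and never reach $z_\pm$. Under any policy, each state-action distribution has density at most $5\cdot4\cdot2=40$. Hence $C_{\rho,\nu}\le\sqrt{40}<7$.

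**Function classes.** Let $\mathcal F$ consist of the functions bounded by $1$ that vanish at $\bot$, are constant on $\mathcal Y$ and on $\mathcal U$, take opposite values at $z_\pm$, and depend on the action only at $x_1$. This is a six-dimensional cube, so $J=c\|\cdot\|_\infty$ satisfies H2. For $Q\in\mathcal F$ and any state in cell $v$, safe or not,

$$T^\pi Q=\gamma\eta\big[\sigma s_v+Q(z_+)(1-s_v)\big]. \tag{13}$$

In particular $Q^\pi$ equals $\gamma\sigma\eta$ on $\mathcal U$ and $\gamma^2\sigma\eta$ on $\mathcal Y$. Also $Q^\pi(x_1,+1)=\gamma^3\sigma\eta$ and $Q^\pi(x_1,-1)=0$. So $Q^\pi\in\mathcal F$ for every $\pi$, and any policy with $\pi(x_1)\ne\sigma$ has performance loss $\gamma^4\eta$.

View $s$ as a function that vanishes outside $\mathcal U$, and let $E=\{as:|a|\le2\eta,\ s\in\Sigma\}$. By (13) and inspection of the other states, $Q-T^\pi Q\in2\mathcal F+E$. Covers of two sets combine into a cover of their sum. It therefore suffices to enclose $E$ in a set of the required shape with entropy at most $cu^{-2\beta}$.

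*Row (ii).* Here $E$ lies in a set isometric, in the sup-norm, to the Euclidean ball of radius $2\eta\sqrt k$ in $\mathbb R^k$. By Lemma 11(a) its entropy is at most $ck(\eta/u)^{2\beta}$, and $k\varepsilon_n^{2\beta}\le2$. Enclose $2\mathcal F$ in a six-dimensional Euclidean ball. The sum of two ellipsoids lies in an ellipsoid contained in $\sqrt2$ times that sum, and we take this ellipsoid as $G$.

*Row (iii).* The convex hull of $E$ is $2\eta K^k$, with $K$ as in Lemma 11(b). Since $\varphi(x)\le cx^{-\beta}$, its entropy is at most $ckh^{1-\beta}(\eta/u)^{2\beta}$. Here $k=h\le2n^{\beta/2}$, so $kh^{1-\beta}\varepsilon_n^{2\beta}\le4$.

*Rows (iv) and (v).* In both rows $k\ln^2(2k)\,\varepsilon_n^{2\beta}\le c$, and only $u<2\eta$ needs checking. For $\beta\ge1$, Lemma 11(b) bounds the entropy of $2\eta K^k$ by

$$ck\ln^2(2k)(2\eta/u)^2\le ck\ln^2(2k)(2\eta/u)^{2\beta}.$$

For row (v) we use $E$ itself, whose entropy is at most $k\ln(2k)+\ln(4\eta/u)$. Both bounds are at most $cu^{-2\beta}$.

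**Removing $\omega$ and $\phi$.** Draw $s,\omega,\phi$ uniformly and independently, and let $\mathbb P_\sigma$ be the resulting law of the data. Call the block of $\nu$ from which a sample is drawn, together with its action, the *type* of the sample.

We compare $\mathbb P_\sigma$ with an ideal law $\tilde{\mathbb P}_\sigma$ under which, given $s$, the samples are independent and the types have the same distribution. A sample from $(x_1,+1)$ has a uniform next state in $\mathcal Y$. A sample from $\mathcal Y$ has an independent uniform next state in $\mathcal U$. A sample from cell $v$ has outcome law $p_{\sigma,s_v}$. The other samples are unchanged.

Condition on $s$ and the types. In the true experiment, associate a point $(v,i,o)\in\mathcal U$ with each sample from $(x_1,+1)$, $\mathcal Y$ or $\mathcal U$, namely $\phi(X')$, $X'$ or $X$ respectively. The indices $i$ of these points are independent, uniform on $[N]$, and independent of $(\omega,\phi)$.

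Given that these indices are distinct, the relevant bits of $\omega$ are independent fair signs. Averaging over them gives the outcome laws $p_{\sigma,s_v}$. The observed elements of $\mathcal Y$ are the preimages of distinct points under a uniform bijection. They therefore form a uniform tuple of distinct elements, independent of the other observations.

This conditional law equals the ideal law conditioned on distinct indices and distinct elements of $\mathcal Y$, where samples from $(x_1,+1)$ receive dummy indices. Each of the three conditioning events fails with probability at most $n^2/(2N)$. Hence

$$\mathrm{TV}(\mathbb P_\sigma,\tilde{\mathbb P}_\sigma)\le\frac{3n^2}{2N}=\frac1{10}.$$

**Hiding $\sigma$.** The ideal data are obtained, by a randomization that does not depend on $\sigma$, from $n$ triples $(v,R,X')$ with $v$ uniform and $(R,X')\sim p_{\sigma,s_v}$. Compare their law, averaged over $s$, with the law under which all outcomes follow $p_0$.

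Let $a=\mathbb E_{p_0}\psi_\sigma^2\le\varepsilon_n^2/4$. For independent $s,s'$, let $\vartheta=|\mathcal C|^{-1}\sum_vs_vs_v'$. By orthogonality, $\vartheta$ is an average of $k$ independent variables, each equal to $\pm1$ with probability $1/(2h)$ apiece and to $0$ otherwise. By (12), $na/k\le1$, and the chi-square divergence satisfies

$$1+\chi^2=\mathbb E(1+a\vartheta)^n\le\Big(1+\frac{\cosh(na/k)-1}h\Big)^k\le\exp\Big(\frac{n^2a^2}{kh}\Big)\le e^{1/16}.$$

The reference law does not depend on $\sigma$. Therefore

$$\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})\le\tfrac15+\sqrt{e^{1/16}-1}<\tfrac12 .$$

For uniform $\sigma$, every learner has $\hat\pi(x_1)\ne\sigma$ with probability at least $1/4$. The same then holds in some member of the family, and the loss on this event is $\gamma^4\varepsilon_n/8$. ∎

### C.2 Row (i)

This is the usual hypercube argument from nonparametric classification (cf. Yang, 1999). Let $k=\lceil n\varepsilon_n^2\rceil$. The states are $x_0,\bot,1,\dots,k$, and $\nu$ gives mass $1/3$ to each of $\{x_0\},\{\bot\},[k]$, uniformly on $[k]$. The state $x_0$ leads to a uniform $i\in[k]$. There, action $a$ pays $\pm1$ with mean $a\sigma_i\eta$ and leads to $\bot$. The family is indexed by $\sigma\in\{\pm1\}^k$, and $C_{\rho,\nu}\le\sqrt6$.

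Let $E$ be the ellipsoid of functions with $Q(x_0,\cdot)=y$, $Q(i,a)=a\theta_i$, $Q(\bot,\cdot)=0$ and $y^2+|\theta|^2/(k\eta^2)\le2$. Since $k\varepsilon_n^{2\alpha}\le2$, Lemma 11(a) bounds its entropy by $(c/u)^{2\alpha}$. An entropy below $\ln2$ is zero, so a bound of the same form holds for every exponent $\beta\ge\alpha$. Let $\mathcal F$ be the members of $E$ bounded by $1$, let $J$ be a constant multiple of the gauge of $E$, and let $G=2E$. Then $Q^\pi\in\mathcal F$ and $T^\pi\mathcal F\subset\mathcal F$, which gives properties 1 and 2.

Flipping one $\sigma_i$ changes the law of the data by Kullback–Leibler divergence at most $n\eta^2/k\le1/64$. By Pinsker's inequality, the total variation distance is at most $0.09$. For uniform $\sigma$, the expected fraction of states in $[k]$ at which $\hat\pi$ is wrong is thus at least $0.45$. This fraction is at least $1/4$ with probability at least $(0.45-0.25)/0.75>1/4$. The loss is then at least $\gamma\eta/2=\gamma\varepsilon_n/16$. ∎

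## Appendix D. Two Covering Estimates

**Lemma 11.** *(a) For $0<\beta<1$, the Euclidean ball of radius $a\sqrt k$ in $\mathbb R^k$ has $\ln\mathcal N_\infty(u,\cdot)\le ck(a/u)^{2\beta}$.*

*(b) Let $K$ be the convex hull of $\pm\chi_1,\dots,\pm\chi_h\in\{\pm1\}^{2h}$. Then $\ln\mathcal N_\infty(u,K)\le ch\,\varphi(hu^2)$, where $\varphi(x)=x^{-1}\ln^2(2x)$ for $x\ge1$ and $\varphi(x)=\ln(2/x)$ for $x<1$.*

**Proof.** For an integer $p$, at most $2^{\min(D,p)}\binom{D+p}p$ points of $\mathbb Z^D$ have $\ell_1$-norm at most $p$. For every real $p>0$, the logarithm of the number of such points is therefore at most

$$\min\big\{p\ln(2e(1+D/p)),\ D\ln(2e(1+p/D))\big\}. \tag{14}$$

(a) Round each $\theta_i/(2u)$ to a nearest integer $d_i$. If $d_i\ne0$, then $|\theta_i|\ge u$ and $|d_i|\le\theta_i^2/u^2$. So $\|d\|_1\le ky$ with $y=a^2/u^2$. With $D=k$ and $p=ky$, expression (14) is at most $cky^\beta$.

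(b) The claim is trivial for $u>1$. Suppose $u\le1$ and $x=hu^2\ge1$. We use Maurey's empirical method, followed by a correction of the coordinates that it approximates badly.

Let $q=\lceil2u^{-2}\ln(2x)\rceil$. Given $y\in K$, let $\bar y$ be the average of $q$ independent draws from $\{\pm\chi_j\}$ with mean $y$. Let $d_i$ be a nearest integer to $(y_i-\bar y_i)/(2u)$, so that $\|y-\bar y-2ud\|_\infty\le u$. By Hoeffding's inequality,

$$\mathbb E|d_i|\le\sum_{j\ge1}2e^{-q(2j-1)^2u^2/2}\le2\sum_{j\ge1}(2x)^{-j}\le\frac2x .$$

Some realization therefore has $\|d\|_1\le4h/x\le3q$. The point $\bar y+2ud$ is specified by an element of $\mathbb Z^{3h}$ of $\ell_1$-norm at most $4q$. By (14), the entropy is at most $4q\ln(4ex)\le ch\,\varphi(x)$.

If $x<1$, take the cover at scale $h^{-1/2}$ and divide each of its cubes into $\lceil x^{-1/2}\rceil^{2h}$ smaller ones. The entropy is then at most $ch\ln(2/x)$. ∎
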